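# A Short Proof of the Lexicographical Representation Theorems for Convex Sets

Claude

*Autonomous unpublished manuscript*

Martínez-Legaz and Vicente-Pérez characterized, for each $m\in\{1,\dots,n\}$, the subsets of $\mathbb{R}^n$ that a linear operator of rank $m$ into lexicographically ordered $\mathbb{R}^m$ can separate, openly or closedly, from each outside point. We prove both characterizations by a single induction on $m$, using only classical separation by hyperplanes. The key observation is that the hypothesis at a given point is inherited by a suitable hyperplane section. The lexicographical separation theorem for a convex set and an outside point becomes a consequence instead of an ingredient.

*Keywords:* Convex sets, faces, evenly convex sets, lexicographical separation

*2020 Mathematics Subject Classification:* 52A20, 90C25

## 1. Introduction

A single linear functional need not separate a convex subset of $\mathbb{R}^n$ from an outside point in the open or in the closed sense of Klee [3]. Open separation from all outside points characterizes the evenly convex sets of Fenchel [2], and closed separation characterizes the closed convex sets. With $n$ functionals, compared lexicographically, open separation is always possible [4]. Martínez-Legaz and Vicente-Pérez [7, Theorems 3.4 and 3.9] determined when $m$ independent functionals suffice, for both types of separation. Their answer is given by two properties, $\mathcal{O}(m)$ and $\mathcal{C}(m)$, which involve the faces of dimension at most $n-m+1$.

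The proof of sufficiency in [7] has two stages. The theorem of [4] first provides a separating square matrix, whose first $m-1$ rows determine a face [5]. If the point lies in the relevant hull of that face, the matrix is discarded, and another one is obtained from a theorem on lexicographical separation from an affine manifold [7, Theorem 2.10]. The latter is derived from the structure theory of hemispaces [6], through a maximal convex set missing the manifold. We are not aware of another proof of the two characterizations.

The aim of this note is to remove both stages. Passing to a hyperplane lowers $n$ and $m$ by one, so the number $n-m+1$ does not change. We show that the hyperplane can be chosen so that the hypothesis at the given point is preserved too. Its normal is the first row of the required matrix, and induction supplies the others. No auxiliary matrix is built, no result on lexicographical separation or hemispaces is used, and one argument covers both types of separation.

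Repeated separation inside successive hyperplanes is a familiar device. It underlies facial reduction [1], and it is used in [11] to produce lexicographical representations. Scott [9, Section 6] develops an induction of this kind on the affine manifolds $M$ for which $C\setminus M$ is convex, and recovers the lexicographical description of faces in [9, 10]. Our contribution is to run the induction on the hypothesis of [7] itself. The easy converse implication is proved as in [7].

Section 2 fixes the notation and states the classical facts we need. Section 3 contains the proof and its consequences, including a direct proof of the description of $\mathcal{C}(n)$ by straight lines [7, Proposition 3.12].

## 2. Preliminaries

Vectors are columns, and $\mathbb{N}_n:=\{1,\dots,n\}$. For $y,z\in\mathbb{R}^m$, we write $y<_L z$ when $y\neq z$ and the first nonzero component of $y-z$ is negative, and $y\le_L z$ when $y<_L z$ or $y=z$. This is a total order. Sums and positive multiples of vectors $y<_L0$ are again $<_L0$, so all sets of the form $\{x:Ax<_Lz\}$ or $\{x:Ax\le_Lz\}$ are convex.

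As in [7], $\mathbb{U}_{m,n}$ is the set of $m\times n$ matrices of rank $m$, and $\mathbb{O}_{m,n}$ is the subset of those with orthonormal rows. The rows of $A$ are $a_1^T,\dots,a_m^T$, and the first $k$ of them form the matrix $A^{(k)}$. The last component of $z\in\mathbb{R}^m$ is $z^m$.

A *face* of a convex set $C$ is a convex subset $F$ that contains both endpoints of every segment in $C$ whose relative interior meets $F$. An *edge* is a face of dimension one. Three facts are immediate from the definition: $C$ is a face of itself; a face of a face of $C$ is a face of $C$; and if $a^Tx\le0$ on $C$, then $\{x\in C:a^Tx=0\}$ is a face of $C$.

We denote by $\operatorname{cl}S$ the closure of $S\subset\mathbb{R}^n$, and by $\operatorname{eco}S$ its *evenly convex hull*, the intersection of all open halfspaces containing $S$.

The only external result we use is the following textbook theorem.

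**Theorem 2.1 ([8, Theorem 11.3 and Corollary 11.4.2]).** *Let $V$ be a linear subspace of $\mathbb{R}^n$, and let $K,S\subset V$ be nonempty convex sets.*

*(i) If $K\cap S=\emptyset$, some unit vector $a\in V$ satisfies $a^Tx\le a^Ty$ for all $x\in K$ and $y\in S$.*

*(ii) If $0\notin\operatorname{cl}S$, some unit vector $a\in V$ and some $\alpha<0$ satisfy $a^Tx\le\alpha$ for all $x\in S$.*

We record the forms in which it will be applied, allowing empty sets.

### 2.1. Separation from a Subspace

**(S1)** *If $M\subsetneq V$ are linear subspaces and $K\subset V\setminus M$ is convex, there is a unit vector $a\in V$, orthogonal to $M$, with $a^Tx\le0$ on $K$.*

This is trivial for $K=\emptyset$. Otherwise, apply Theorem 2.1(i) to $K$ and $M$, and note that a linear functional bounded below on $M$ vanishes on $M$.

### 2.2. Open and Closed Separation

**(S2)** *Let $S$ be a convex subset of a nonzero linear subspace $V$. If $0\notin\operatorname{eco}S$, there is a unit vector $a\in V$ with $a^Tx<0$ on $S$. If $0\notin\operatorname{cl}S$, there are a unit vector $a\in V$ and $\alpha<0$ with $a^Tx\le\alpha$ on $S$.*

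Again the empty case is trivial, and the second assertion is Theorem 2.1(ii). For the first, the definition of $\operatorname{eco}S$ gives $b\in\mathbb{R}^n$ with $b^Tx<0$ on $S$. Project $b$ orthogonally onto $V$ and normalize.

## 3. Lexicographical Separation

### 3.1. Open and Closed Lexicographical Separation

The two properties under study are the following.

**Definition 3.1 ([7, Definitions 3.1 and 3.7]).** Let $m\in\mathbb{N}_n$ and $d:=n-m+1$. A convex set $C\subset\mathbb{R}^n$ has *property $\mathcal{O}(m)$* if, whenever $F$ is a face of $C$ with $\dim F\le d$ and $\bar x\in(\operatorname{eco}F)\setminus C$, some affine manifold $M$ of dimension $d$ satisfies
$$\bar x\in M,\qquad C\setminus M\ \text{is convex},\qquad \bar x\notin\operatorname{eco}(C\cap M).\tag{1}$$
*Property $\mathcal{C}(m)$* is defined by writing $\operatorname{cl}$ for $\operatorname{eco}$ in both places.

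We treat the two cases together. In the *open case*, put $h:=\operatorname{eco}$, and say that an $m\times n$ matrix $A$ *separates $C$ from $x_0$* if
$$Ax<_LAx_0\quad\text{for all }x\in C.\tag{2}$$
In the *closed case*, put $h:=\operatorname{cl}$, and use the same words if there is $z\in\mathbb{R}^m$ such that
$$Ax\le_Lz<_LAx_0\quad\text{for all }x\in C.\tag{3}$$
Clearly (3) implies (2).

The next proposition is the whole induction.

**Proposition 3.2.** *Let $d,m\ge1$, let $V\subset\mathbb{R}^n$ be a linear subspace of dimension $d+m-1$, and let $C\subset V\setminus\{0\}$ be convex. Suppose that at least one of the following holds:*

*(H1) $0\notin h(F)$ for every face $F$ of $C$ with $\dim F\le d$.*

*(H2) There is a linear subspace $M\subset V$ of dimension $d$ such that $C\setminus M$ is convex and $0\notin h(C\cap M)$.*

*Then some $A\in\mathbb{O}_{m,n}$ with rows in $V$ separates $C$ from $0$.*

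**Proof.** We fix $d$ and use induction on $m$. If $m=1$, either hypothesis gives $0\notin h(C)$: take $F=C$ in (H1), and note that $M=V$ in (H2). Then (S2) provides the single row of $A$.

Let $m>1$. Take $M$ from (H2) if that hypothesis holds, and $M:=\{0\}$ otherwise. In both cases $M\subsetneq V$ and $C\setminus M$ is convex. By (S1), there is a unit vector $a\in V$, orthogonal to $M$, with $a^Tx\le0$ on $C\setminus M$, and hence on $C$. Put
$$V':=\{x\in V:a^Tx=0\},\qquad C':=C\cap V'.$$
The hypothesis passes to $C'$ in $V'$. For (H1), this is because $C'$ is a face of $C$, so its faces are faces of $C$. For (H2), it is because
$$M\subset V',\qquad C'\setminus M=(C\setminus M)\cap V',\qquad C'\cap M=C\cap M.$$
By induction, some $A'\in\mathbb{O}_{m-1,n}$ with rows in $V'$ separates $C'$ from $0$, with a vector $z'$ in the closed case. Set
$$A:=\begin{pmatrix}a^T\\A'\end{pmatrix}\in\mathbb{O}_{m,n}\qquad\text{and, in the closed case,}\qquad z:=\begin{pmatrix}0\\z'\end{pmatrix}.$$
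The first component of $Ax$ is negative for $x\in C\setminus C'$. For $x\in C'$ it is zero, and the remaining components form $A'x$. Hence $A$ separates $C$ from $0$. □

We now obtain Theorems 3.4 and 3.9 of [7].

**Theorem 3.3.** *For $C\subset\mathbb{R}^n$ and $m\in\mathbb{N}_n$, conditions (i) and (ii) are equivalent:*

*(i) $C$ is a convex set with property $\mathcal{O}(m)$ (respectively, $\mathcal{C}(m)$).*

*(ii) Each $x_0\in\mathbb{R}^n\setminus C$ admits a matrix $A\in\mathbb{U}_{m,n}$ satisfying (2) (respectively, a matrix $A\in\mathbb{U}_{m,n}$ and a vector $z\in\mathbb{R}^m$ satisfying (3)).*

*When they hold, $A$ can be chosen in $\mathbb{O}_{m,n}$.*

**Proof.** Put $d:=n-m+1$. Both conditions are invariant under translations, so any outside point under consideration may be taken to be $0$.

$(i)\Rightarrow(ii)$. With $V=\mathbb{R}^n$, Definition 3.1 at the point $0\notin C$ says that (H2) holds if (H1) fails. Proposition 3.2 therefore gives the required $A\in\mathbb{O}_{m,n}$.

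$(ii)\Rightarrow(i)$. The set $C$ is convex, since it is the intersection of the convex sets $\{x:Ax<_LAx_0\}$, one for each $x_0\notin C$. Suppose that $0\notin C$, and let $A\in\mathbb{U}_{m,n}$ separate $C$ from $0$. The subspace
$$M:=\{x\in\mathbb{R}^n:a_i^Tx=0\text{ for all }i<m\}$$
has dimension $d$. The set $C\setminus M$ is empty if $m=1$ and equals $\{x\in C:A^{(m-1)}x<_L0\}$ otherwise, so it is convex. For $x\in C\cap M$ we have $Ax=(0,\dots,0,a_m^Tx)^T$. Thus (2) gives $a_m^Tx<0$, while (3) forces the first $m-1$ components of $z$ to vanish and gives $a_m^Tx\le z^m<0$. In either case $0\notin h(C\cap M)$, so $M$ meets the requirements of Definition 3.1. □

The descriptions by inequality systems [7, Corollaries 3.5 and 3.10] follow at once.

**Corollary 3.4.** *Let $m\in\mathbb{N}_n$. A subset of $\mathbb{R}^n$ is convex with property $\mathcal{O}(m)$ (respectively, $\mathcal{C}(m)$) if and only if it is the solution set of a family of inequalities $A^sx<_Lb^s$ (respectively, $A^sx\le_Lb^s$) with $A^s\in\mathbb{U}_{m,n}$ and $b^s\in\mathbb{R}^m$. The matrices can be chosen in $\mathbb{O}_{m,n}$.*

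**Proof.** Given the property, Theorem 3.3 yields one inequality for each outside point $x_0$, with right-hand side $Ax_0$ (respectively, $z$). Conversely, a point outside the solution set violates some inequality of the family, and the matrix of that inequality separates the set from the point. □

Both properties become weaker as $m$ grows [7, Corollaries 3.6 and 3.11], as the following chain shows.

**Corollary 3.5.** *For convex subsets of $\mathbb{R}^n$, property $\mathcal{C}(m)$ implies $\mathcal{O}(m)$ for every $m\in\mathbb{N}_n$, and $\mathcal{O}(m)$ implies $\mathcal{C}(m+1)$ if $m<n$.*

**Proof.** We use Theorem 3.3. The first assertion holds because (3) implies (2). For the second, let $A\in\mathbb{U}_{m,n}$ satisfy (2), and append a row $a^T$ independent of its rows. The enlarged matrix satisfies (3), with $z$ obtained by appending the component $a^Tx_0-1$ to $Ax_0$. □

### 3.2. Separation by Square Matrices

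For $m=n$, the open case gives back the theorem of [4], which we have not used.

**Corollary 3.6.** *If $C\subset\mathbb{R}^n$ is convex and $x_0\notin C$, some $A\in\mathbb{O}_{n,n}$ satisfies $Ax<_LAx_0$ for all $x\in C$.*

**Proof.** Assume $x_0=0$, and let $F$ be a face of $C$ with $\dim F\le1$. If $0\notin\operatorname{cl}F$, then $0\notin\operatorname{eco}F$ by (S2). Otherwise $F$ lies in an open ray issuing from $0$, and again $0\notin\operatorname{eco}F$. So (H1) holds with $d=1$, and Proposition 3.2 applies. □

The closed case has a geometric description, proved in [7] through the main theorem and the results of [5]. It can be read directly from Definition 3.1.

**Proposition 3.7 ([7, Proposition 3.12]).** *A convex set $C\subset\mathbb{R}^n$ has property $\mathcal{C}(n)$ if and only if, for each edge $F$ of $C$, every point of $(\operatorname{cl}F)\setminus C$ lies on a straight line disjoint from $C$.*

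**Proof.** Faces of dimension less than one are closed, and a line disjoint from $C$ can serve as $M$ in Definition 3.1. This proves the "if" part.

For the converse, assume $0\in(\operatorname{cl}F)\setminus C$, and let $M$ be the line given by $\mathcal{C}(n)$. If $C\cap M=\emptyset$, we are done. Otherwise choose $u\in C\cap M$ and $v\in F$. Then $F\subset\mathbb{R}v$, and $\lambda v\in F$ for $0<\lambda\le1$. Since $0\notin\operatorname{cl}(C\cap M)$, we have $v\notin M$, so $u$ and $v$ are linearly independent.

We claim that the line $\mathbb{R}(u-v)$ misses $C$. We know that $0\notin C$, so let $t>0$. If $w:=t(u-v)\in C$, then $w,v\in C\setminus M$, whereas
$$\frac{w+tv}{1+t}=\frac{t}{1+t}\,u\in M,$$
contrary to the convexity of $C\setminus M$. If $w:=t(v-u)\in C$, then
$$\frac{w+tu}{1+t}=\frac{t}{1+t}\,v\in F.$$
Since $F$ is a face, this gives $u\in F\subset\mathbb{R}v$, contrary to linear independence. □

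Combined with the closed case of Theorem 3.3 for $m=n$, this proposition yields [7, Theorem 3.13].
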